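# Convergence rates of Krylov likelihood estimators for well-conditioned spatial models: A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Chu, Zhu and Wang (2022) gave a convergence rate for covariance parameters estimated from a Gaussian likelihood that is approximated by conjugate gradient and stochastic Lanczos iterations. We give a short, self-contained proof. The covariance matrices are assumed to be uniformly well conditioned, to satisfy locally uniform norm and derivative bounds, and to have nonsingular limiting information. The proof splits the approximate likelihood into a Kullback–Leibler divergence, a Lipschitz random term and a quadrature error, and then solves one quadratic inequality. The rate holds for every maximizer over a small fixed ball around the true parameter, with any number of probe vectors. Once the iteration error is below a fixed threshold, these points are unconstrained local maximizers with probability tending to one. The threshold and the local uniformity are not explicit in the original statement, and two examples show that neither can be omitted.

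**KEYWORDS**

conjugate gradient, Gaussian quadrature, increasing domain asymptotics, maximum likelihood estimation, stochastic trace estimation

## 1 | INTRODUCTION

The likelihood of $N$ Gaussian spatial observations contains a linear solve and a log-determinant, and both are expensive when $N$ is large. Liu et al. (2022) replace the first by $l$ conjugate gradient (CG) steps, and the second by $m$ Lanczos steps from each of $N_v$ random probe vectors. Their main result, Theorem 2, bounds the error of the resulting estimator. For regular, well-conditioned models, it shows that $O(\log N)$ steps give root-$N$ consistency, even with one probe. Our aim is to prove this theorem more simply.

The only earlier proof we know is the original one. It uses six lemmas, differentiates the eigenvectors of the covariance matrix, computes the covariance of the randomized score, and repeats a localization argument for each layer of approximation. It also imports the CG error bound, a likelihood lemma of Chu et al. (2011), and a quadrature bound of Ubaru et al. (2017).

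The tools used here are known. On the numerical side, both CG and Lanczos evaluate Gaussian quadrature rules (Golub & Meurant, 2010), whose errors are controlled by polynomial approximation (Chen et al., 2022; Cortinovis & Kressner, 2020; Ubaru et al., 2017). Buser et al. (2026) use a covering argument to make stochastic Lanczos bounds uniform in the parameter, and thereby bound the loss in the optimized objective.

On the statistical side, Stein et al. (2013) bound the efficiency loss of randomized score equations in terms of the condition number. Bachoc (2014, 2020) proves consistency of exact maximum likelihood by bounding the Kullback–Leibler divergence below by a squared Frobenius norm, and our Lemma 2 follows that idea. The use of Sobolev inequalities to control a random criterion uniformly is also borrowed (Bachoc, 2018; Yoshida, 2011), as is the comparison of a criterion at the estimate and at the truth (van der Vaart, 1998, Chapter 5).

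Our contribution is to combine these tools so that most of the original argument becomes unnecessary. The sampling noise and the probe noise are both centered quadratic forms, and one lemma shows that both are $O_p(\sqrt N)$-Lipschitz on a fixed ball. The rate then follows from a single inequality. No eigenvector derivative, score covariance, intermediate estimator or asymptotic theory for the exact likelihood is needed.

Section 2 states the results, Section 3 gives two examples concerning the hypotheses, and Section 4 concludes. The Appendix contains the proofs.

## 2 | METHODOLOGY

At stage $n$, we observe $y\sim\mathcal N(0,\Gamma(\theta_0))$ at $N=N_n\to\infty$ nonrandom sites. The matrix $\Gamma=\Gamma(\theta)$ is positive definite for $\theta$ in an open set $\Omega\subset\mathbb R^q$ containing $\theta_0$. Write $P=\Gamma^{-1}$, $\Gamma_0=\Gamma(\theta_0)$ and $\partial_j=\partial/\partial\theta_j$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. The log-likelihood and the information matrix are

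$$
\ell(\theta;y)=-\tfrac N2\log(2\pi)-\tfrac12\log\det\Gamma-\tfrac12y^\top Py,
\qquad
\{\mathcal I_n(\theta)\}_{ij}=\tfrac12\operatorname{tr}\{\Gamma(\partial_iP)\Gamma(\partial_jP)\}.
$$

For a positive definite $A$ and a vector $v\ne0$, let the columns of $Q$ be an orthonormal basis of $\mathcal K_k(A,v)=\operatorname{span}\{v,Av,\dots,A^{k-1}v\}$. Define

$$
T=Q^\top AQ,\qquad G_k(f;A,v)=v^\top Qf(T)Q^\top v. \tag{1}
$$

The value of $G_k$ does not depend on the basis. The subspace may have dimension less than $k$, which corresponds to early termination of the algorithms. As in the original theorems, arithmetic is exact. The positive integers $l,m,N_v$ may depend on $n$ but not on $\theta$.

### 2.1 | Conjugate gradient for the quadratic term

Started from zero, the $l$th CG iterate $z_l$ minimizes $\frac12z^\top\Gamma z-y^\top z$ over $\mathcal K_l(\Gamma,y)$. Hence $z_l=QT^{-1}Q^\top y$ and $y^\top z_l=G_l(1/x;\Gamma,y)$. The corresponding approximate log-likelihood is

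$$
\tilde\ell^{(l)}(\theta;y)=-\tfrac N2\log(2\pi)-\tfrac12\log\det\Gamma-\tfrac12G_l(1/x;\Gamma,y).
$$

We use the following conditions of Liu et al. (2022) and keep their labels. Their condition (A3) is not needed.

- **(A1)** $\Gamma(\theta)$ is twice continuously differentiable on $\Omega$.
- **(A2)** The norms $\|\Gamma\|$, $\|\partial_jP\|$ and $\|\partial_i\partial_jP\|$ are bounded, uniformly over large $n$ and over a fixed neighborhood of $\theta_0$.
- **(A4)** $N^{-1}\mathcal I_n(\theta_0)$ converges to a nonsingular matrix.
- **(A5)** $\kappa_0=\sup_{\theta\in\Omega}\|\Gamma(\theta)\|\,\|P(\theta)\|$ is bounded as $n\to\infty$.

The original (A2) suppresses the argument $\theta$. We read it as locally uniform, since the theorem is false under a merely pointwise reading (Section 3.2). Throughout, put

$$
\rho=\frac{\sqrt{\kappa_0}-1}{\sqrt{\kappa_0}+1}.
$$

**Theorem 1.** *Assume (A1), (A2), (A4) and (A5). There are a fixed closed ball $B\subset\Omega$ centered at $\theta_0$ and a constant $\delta_0>0$ such that $\tilde\ell^{(l)}$ attains its maximum over $B$, and every maximizer satisfies*

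$$
\|\hat\theta-\theta_0\|=O_p\big(\max\{\rho^l,N^{-1/2}\}\big).
$$

*If $\rho^l\le\delta_0$ for large $n$, then $\hat\theta$ is a local maximizer on $\Omega$ with probability tending to one.*

### 2.2 | Stochastic Lanczos for the log-determinant

Let $\chi_1,\dots,\chi_{N_v}$ be Rademacher vectors, that is, vectors of independent uniform signs (Hutchinson, 1990). The same vectors are used for every $\theta$. In the Lanczos basis of $\mathcal K_m(\Gamma,\chi_i)$ we have $Q^\top\chi_i=\sqrt N e_1$, so the Lanczos estimate $Ne_1^\top\log(T)e_1$ equals $G_m(\log;\Gamma,\chi_i)$. The criterion in Equation (12) of Liu et al. (2022) is therefore

$$
\tilde\ell^{(l,m,N_v)}(\theta;y)=-\frac N2\log(2\pi)-\frac1{2N_v}\sum_{i=1}^{N_v}G_m(\log;\Gamma,\chi_i)-\frac12G_l(1/x;\Gamma,y). \tag{2}
$$

**Theorem 2.** *Assume (A1), (A2), (A4) and (A5). There are a closed ball $B\subset\Omega$ centered at $\theta_0$ and a constant $\delta_0>0$, both independent of $n,l,m,N_v$, with the following properties.*

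*(i) The criterion (2) attains its maximum over $B$, and every maximizer satisfies*

$$
\|\hat\theta-\theta_0\|=O_p\big(\max\{\rho^l,\rho^m,N^{-1/2}\}\big).
$$

*(ii) If $\max\{\rho^l,\rho^m\}\le\delta_0$ for large $n$, then, with probability tending to one, $\hat\theta$ is interior to $B$ and hence is a local maximizer of (2) on $\Omega$.*

*(iii) If $\min\{l,m\}\ge\frac{\sqrt{\kappa_0}}4\log(NC_1)$ for some constant $C_1>0$ and all large $n$, then (ii) applies and $\|\hat\theta-\theta_0\|=O_p(N^{-1/2})$.*

The published rate is $\max\{\rho^{l/2},\rho^m,N^{-1/2}\}$, which follows from (i) because $\rho^l\le\rho^{l/2}$. The condition in (ii) holds whenever that rate tends to zero, and also for all sufficiently large fixed $l$ and $m$. The published statement has no such condition, but without one a local maximizer on $\Omega$ need not exist (Section 3.1).

The published root-$N$ conditions are $l>\frac{\sqrt{\kappa_0}+1}2\log N$ and $m>\frac{\sqrt{\kappa_0}}4\log(NC_1)$, where $C_1=\lambda_{\max}\sqrt{\kappa_0}\log(\lambda_{\max}+\lambda_{\min})$ is formed from the extreme eigenvalues and treated as a positive constant. They imply the condition in (iii).

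### 2.3 | Extension to a regression mean

Now let $y=X\beta_0+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\Gamma_0)$, and suppose that

- **(A6)** $\|X^\top X\|=O(N)$.

This is weaker than the design condition of Liu et al. (2022).

**Theorem 3.** *Assume (A1), (A2) and (A4)–(A6). Let $\tilde\beta$ be an estimator, not depending on $\theta$, with $\|\tilde\beta-\beta_0\|=O_p(N^{-1/2})$. Then Theorem 2 holds for $\tilde\ell^{(l,m,N_v)}(\theta;y-X\tilde\beta)$.*

## 3 | TWO EXAMPLES

These examples explain the wording of Theorem 2 and are not used in its proof. Here and in the Appendix, write $\tilde F=-2\tilde\ell^{(l,m,N_v)}-N\log(2\pi)$.

### 3.1 | Too few iterations

Let $N$ be even and $\Gamma(\theta)=I+\theta E$, where $E$ is block diagonal with blocks $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Take $\Omega=(-1/2,1/2)$ and $\theta_0=1/4$. All the regularity conditions hold, including the original (A3), which is trivial for $q=1$. For $l=m=N_v=1$,

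$$
\tilde F(\theta)=N\log(1+\theta s)+\frac{\|y\|^2}{1+\theta t},
\qquad s=\frac{\chi_1^\top E\chi_1}{N},\quad t=\frac{y^\top Ey}{\|y\|^2}.
$$

By the law of large numbers, $(s,t,\|y\|^2/N)\to(0,1/4,1)$ in probability. Thus $\tilde F'(\theta)/N\to-\frac14(1+\theta/4)^{-2}$ uniformly on $\Omega$. With probability tending to one, (2) is strictly increasing and has no local maximizer in $\Omega$.

### 3.2 | Bounds that hold only pointwise

Take $\Omega=(-1,1)$, $\theta_0=0$ and $\Gamma(\theta)=e^{g_n(\theta)}I$. This arises from independent heteroscedastic observations with new sites at each stage. Choose $g_n$ smooth, with $g_n(0)=0$ and $0<g_n'\le1$, such that

- $g_n'=1$ on some neighborhood of zero and on $\{|\theta|\ge2N^{-1/4}\}$;
- $|g_n|\le1/N$ on $\{|\theta|\le N^{-1/4}\}$.

The regularity conditions hold at each fixed $\theta$, we have $\rho=0$, and (2) is the exact log-likelihood. A stationary point must solve $g_n(\theta)=\log(\|y\|^2/N)$. By the central limit theorem, the right side exceeds $1/N$ in absolute value with probability tending to one. On that event, no local maximizer lies within $N^{-1/4}$ of $\theta_0$.

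## 4 | CONCLUSION

Under (A1), (A2), (A4) and (A5), the rate of Liu et al. (2022) comes from comparing three quantities. At a small distance $\Delta$ from $\theta_0$, the expected log-likelihood falls by at least a constant times $N\Delta^2$. Noise can recover $O_p(\sqrt N)\Delta$ of this, and quadrature error can recover $O_p\{N(\rho^{2l}+\rho^{2m})\}$. The argument is local, and it does not address finite precision arithmetic or stopping rules that vary with $\theta$.

## APPENDIX. TECHNICAL DETAILS

Throughout, $n$ is large. The letters $c,C$ denote positive constants that may change between occurrences but do not depend on $n,\theta,l,m,N_v$. Let $B\subset\Omega$ be a closed ball, with center $\theta_0$ and radius $r>0$, on which (A2) holds.

There are constants $0<a\le b$ such that

$$
aI\preceq\Gamma(\theta)\preceq bI\qquad(\theta\in B). \tag{3}
$$

The upper bound is part of (A2). For the lower bound, (A4) and (A2) give $cN\le\{\mathcal I_n(\theta_0)\}_{11}\le CN\|\Gamma_0\|^2$. Hence $\|P(\theta_0)\|\le\kappa_0/\|\Gamma_0\|\le C$, and the bounded derivatives of $P$ keep $\|P\|$ bounded on $B$.

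### A.1 Proof of Theorems 1 and 2

The three lemmas treat the quadrature error, the mean and the noise, in that order.

**Lemma 1.** *Let $f(x)=1/x$ or $f(x)=\log x$. For every $k\ge1$ and $v\ne0$, the function $\theta\mapsto G_k(f;\Gamma(\theta),v)$ is continuous on $B$, and*

$$
|G_k(f;\Gamma,v)-v^\top f(\Gamma)v|\le C\rho^{2k}\|v\|^2\qquad(\theta\in B),
$$

*with $C$ independent of $k$ and $v$.*

*Proof.* The projection $QQ^\top$ fixes $v,\dots,\Gamma^{k-1}v$, so induction gives $\Gamma^jv=QT^jQ^\top v$ for $j<k$. Substituting this in $(\Gamma^iv)^\top(\Gamma^jv)$ and $(\Gamma^iv)^\top\Gamma(\Gamma^jv)$ for $i,j<k$ yields

$$
G_k(p;\Gamma,v)=v^\top p(\Gamma)v\quad\text{for every polynomial $p$ of degree less than $2k$}. \tag{4}
$$

Let $\lambda\ge a$ be the smallest eigenvalue of $\Gamma$. The spectra of $\Gamma$ and $T$ lie in $[\lambda,\kappa_0\lambda]$. If $\rho=0$, this interval is a point and the error is zero. Otherwise, parametrize it by

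$$
x=s(1-2\rho\cos t+\rho^2),\qquad s=\lambda/(1-\rho)^2,\quad 0\le t\le\pi.
$$

The logarithmic and geometric series give

$$
\log x=\log s-2\sum_{j\ge1}\frac{\rho^j}{j}\cos jt,
\qquad
\frac1x=\frac{1+2\sum_{j\ge1}\rho^j\cos jt}{s(1-\rho^2)}.
$$

Here $\cos jt$ is a polynomial of degree $j$ in $x$. Dropping the terms with $j\ge2k$ leaves a polynomial $p$ whose error on the interval is at most $\sqrt{\kappa_0}\,\rho^{2k}$ in the first case and $2\rho^{2k}/a$ in the second. By (1) and (4), the quadrature error is at most $2\|v\|^2\sup|f-p|$, which proves the bound.

For continuity, diagonalize $T$ to write $G_k(f;\Gamma,v)=\sum_{i=1}^k\omega_if(\phi_i)$, padding with zero weights if necessary. The nodes $\phi_i$ lie in $[a,b]$, and the weights $\omega_i\ge0$ sum to $\|v\|^2$. Any sequence in $B$ tending to $\theta$ has a subsequence along which the nodes and weights converge. By (4), the limiting rule agrees with the rule at $\theta$ on polynomials of degree less than $2k$. One such polynomial interpolates $f$ at all nodes of the two rules, since there are at most $2k$ of them. The rules therefore agree on $f$. ∎

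Define

$$
S(\theta)=\Gamma_0^{1/2}P(\theta)\Gamma_0^{1/2},\qquad M(\theta)=\log\det\Gamma(\theta)+\operatorname{tr}S(\theta).
$$

**Lemma 2.** *If $r$ is a sufficiently small constant, then $M(\theta)-M(\theta_0)\ge cN\|\theta-\theta_0\|^2$ on $B$.*

*Proof.* By (3), the eigenvalues $\mu_j$ of $S(\theta)$ lie in $(0,b/a]$. The function $\mu-1-\log\mu$ and its derivative vanish at $1$, and its second derivative is at least $(a/b)^2$ on that interval. Hence

$$
M(\theta)-M(\theta_0)=\sum_{j=1}^N(\mu_j-1-\log\mu_j)\ge\frac{a^2}{2b^2}\|S(\theta)-I\|_F^2.
$$

Put $h=\theta-\theta_0$. By (A2), $S(\theta)-I$ differs from $\sum_jh_j\partial_jS(\theta_0)$ by at most $C\|h\|^2$ in spectral norm. The squared Frobenius norm of this linear term is $2h^\top\mathcal I_n(\theta_0)h$. Thus (A4) gives

$$
\|S(\theta)-I\|_F\ge\sqrt N\,(c\|h\|-C\|h\|^2),
$$

and it suffices to take $r\le c/(2C)$. ∎

Fix such a radius from now on.

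**Lemma 3.** *Let $\xi\in\mathbb R^N$ be standard Gaussian or Rademacher. Let $H(\theta)$ be a nonrandom symmetric matrix, twice continuously differentiable on $B$, whose first and second partial derivatives have spectral norm at most $K$. Then $W(\theta)=\xi^\top H(\theta)\xi-\operatorname{tr}H(\theta)$ satisfies*

$$
\mathbb E\sup_B\|\nabla W\|\le CK\sqrt N,
$$

*where $C$ depends only on $q$ and $r$.*

*Proof.* We combine two classical inequalities, both proved below. The first is a case of the bound of Whittle (1960): for symmetric $A$,

$$
\mathbb E|\xi^\top A\xi-\operatorname{tr}A|^{2q}\le CN^q\|A\|^{2q}. \tag{5}
$$

The second is a Sobolev inequality. If $|\cdot|_{2q}$ is the $L^{2q}$ norm for the uniform distribution on $B$, then every $g\in C^1(B)$ satisfies

$$
\sup_B|g|\le|g|_{2q}+4r\,|\nabla g|_{2q}. \tag{6}
$$

Take $g=\partial_jW$. At each $\theta$, both $g$ and its partial derivatives are centered quadratic forms with matrices of norm at most $K$. By Jensen's inequality, Fubini's theorem and (5), the right side of (6) has expectation at most $CK\sqrt N$. Summing over $j$ gives the lemma.

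*Proof of (5).* Let $D$ be symmetric with $\|D\|\le1/4$ and eigenvalues $d_j$. For a standard Gaussian vector $\zeta$,

$$
\mathbb Ee^{\zeta^\top D\zeta}=\prod_j(1-2d_j)^{-1/2}\le e^{\operatorname{tr}D+2\|D\|_F^2}.
$$

If $D\succeq0$, the same upper bound holds for a Rademacher vector $\xi$. Indeed, as in Hsu et al. (2012), taking $\zeta$ independent of $\xi$ and using $\cosh u\le e^{u^2/2}$ gives

$$
\mathbb Ee^{\xi^\top D\xi}=\mathbb Ee^{\sqrt2\,\zeta^\top D^{1/2}\xi}\le\mathbb Ee^{\zeta^\top D\zeta}.
$$

Normalize $\|A\|=1$. Take $D=\pm A/(8\sqrt N)$ in the Gaussian case, and $D=(I\pm A)/(8\sqrt N)$ in the Rademacher case, where $\xi^\top\xi=\operatorname{tr}I$. In both cases $\mathbb E\exp\{|\xi^\top A\xi-\operatorname{tr}A|/(8\sqrt N)\}\le2e^{1/8}$, which implies (5).

*Proof of (6).* For $\theta\in B$ and $U$ uniform on $B$,

$$
|g(\theta)|\le|g(U)|+2r\int_0^1\|\nabla g(\theta+t(U-\theta))\|\,dt.
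$$

The point $\theta+t(U-\theta)$ lies in $B$ and has density at most $t^{-q}$ relative to the law of $U$. By Jensen's inequality, the integrand therefore has mean at most $t^{-1/2}|\nabla g|_{2q}$. Averaging over $U$ and integrating in $t$ gives (6). ∎

*Proof of Theorem 2.* By Lemma 1, $\tilde F$ is continuous, so it attains its minimum over $B$. Without quadrature error it would equal

$$
F(\theta)=\frac1{N_v}\sum_{i=1}^{N_v}\chi_i^\top(\log\Gamma)\chi_i+y^\top Py.
$$

Put $\delta=\max\{\rho^l,\rho^m\}$. The event $\mathcal E=\{\|y\|^2\le2bN\}$ has probability tending to one, by the law of large numbers for the standard Gaussian vector $\Gamma_0^{-1/2}y$. On $\mathcal E$, Lemma 1 gives

$$
\sup_B|\tilde F-F|\le CN\delta^2. \tag{7}
$$

Since $\log\det\Gamma=\operatorname{tr}\log\Gamma$, the difference $F-M$ is the function $W$ of Lemma 3 for $(\xi,H)=(\Gamma_0^{-1/2}y,S)$, plus the average of the functions $W$ for $(\xi,H)=(\chi_i,\log\Gamma)$. The first two derivatives of $S$ are bounded by (A2). For $\log\Gamma$, use the standard formula

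$$
\log\Gamma=\int_0^\infty\{R_t-(1+t)^{-1}I\}\,dt,\qquad R_t=(P+tI)^{-1},
$$

which is checked on eigenvalues. We have $\|R_t\|\le(b^{-1}+t)^{-1}$ and $\partial_jR_t=-R_t(\partial_jP)R_t$. By (A2) and the product rule, the first and second partial derivatives of $R_t$ have norm at most $C(1+t)^{-2}$. We may therefore differentiate twice under the integral, and the resulting derivatives are continuous and bounded. Lemma 3 and the triangle inequality now give, for any $N_v$,

$$
L:=\sup_B\|\nabla(F-M)\|,\qquad\mathbb EL\le C\sqrt N. \tag{8}
$$

Let $\hat\theta$ minimize $\tilde F$ over $B$, and put $\Delta=\|\hat\theta-\theta_0\|$. On $\mathcal E$, Lemma 2, the definition of $L$ and (7) yield

$$
0\ge\tilde F(\hat\theta)-\tilde F(\theta_0)\ge cN\Delta^2-L\Delta-CN\delta^2.
$$

Solving for $\Delta$ shows that, for a constant $C_0$ and for all minimizers at once,

$$
\Delta\le C_0\,(L/N+\delta). \tag{9}
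$$

By (8), $L/N=O_p(N^{-1/2})$, which proves (i).

Set $\delta_0=r/(2C_0)$. If $\delta\le\delta_0$, then (9) gives $\Delta<r$ with probability tending to one, which proves (ii).

Finally, $(1-u)/(1+u)\le e^{-2u}$ on $[0,1]$, so $\rho\le e^{-2/\sqrt{\kappa_0}}$. The condition in (iii) therefore gives $\delta\le(NC_1)^{-1/2}$, and (iii) follows from (i) and (ii). ∎

*Proof of Theorem 1.* In both $F$ and $\tilde F$, replace the average over probes by $\log\det\Gamma$. The probe terms disappear from (7) and (8), and (9) holds with $\delta=\rho^l$. ∎

### A.2 Proof of Theorem 3

The residual vector is $\varepsilon+d$, where $d=X(\beta_0-\tilde\beta)$ satisfies $\|d\|=O_p(1)$ by (A6). The event $\{\|\varepsilon+d\|^2\le2bN\}$ still has probability tending to one, and (7) holds on it.

Replacing $\varepsilon$ by $\varepsilon+d$ adds $d^\top P(\theta)(2\varepsilon+d)$ to $F$. By (A2), the gradient of this term is bounded on $B$ by

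$$
C\|d\|\,(2\|\varepsilon\|+\|d\|)=O_p(\sqrt N).
$$

Hence $L=O_p(\sqrt N)$ as before, and (9) gives all three conclusions. ∎
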